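\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{A Deterministic $O^*((2+\eps)^t)$ Algorithm for Kidney Exchange\\ via Sparse Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kidney exchange allows patients with willing but incompatible donors to receive transplants through cycles of donor-recipient pairs and through chains started by altruistic donors. Given limits on the lengths of cycles and chains, the Kidney Exchange Problem asks for disjoint exchanges with at least $t$ transplants in total. The best published running times are $O^*(6.855^t)$ for deterministic algorithms and $O^*(4^t)$ for randomized ones. We show that, for every fixed $\eps>0$ and arbitrary length limits, the problem can be solved deterministically in $O^*((2+\eps)^t)$ time, where the degree of the hidden polynomial depends on $\eps$. Up to $\eps$, the base matches the best published one for Directed $k$-Path, which is a special case. The main ingredient is a structural result on minimum solutions that are much larger than the target $t$.
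\end{abstract}

\section{Introduction}

A patient who needs a kidney often has a willing donor whose kidney is medically unsuitable. Kidney exchange, proposed by Rapaport~\cite{Rap}, pools such pairs so that the donor of one pair can give to the patient of another. Donations either form a cycle of pairs or follow a chain that begins with an altruistic donor. Only a limited number of operations can be coordinated, so programs restrict the lengths of both.

A pool is modeled by a directed compatibility graph. Its vertices are the pairs and the altruistic donors, and an edge $(u,v)$ means that the donor of $u$ can give to the patient of $v$. Let $B$ be the set of altruistic vertices. Length always means number of edges. A \emph{packing} is a collection of vertex-disjoint paths and cycles, and its length is the sum of their lengths. A packing is \emph{feasible} if every path starts in $B$ and has length at most $l_p$, and every cycle has length at most $l_c$.

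\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Kidney Exchange Problem (KEP)}\\
\textbf{Input:} A loopless directed graph $G=(V,A)$, a set $B\subseteq V$ of vertices of in-degree zero, and nonnegative integers $l_p$, $l_c$ and $t$.\\
\textbf{Output:} A feasible packing of length at least $t$, if one exists.}}
\end{center}

\subsection{Related Work}

KEP is NP-hard~\cite{ABS} and can be solved in $O^*(2^{|V|})$ time~\cite{XW}. Maiti and Dey~\cite{MD} proved that it is fixed-parameter tractable in $t$. H\'ebert-Johnson et al.~\cite{HLSS} obtained randomized time $O^*(4^t)$ and deterministic time $O^*(14.34^t)$. Banik et al.~\cite{BBDS} announced $O^*(10.88^t)$, but Tian and Xiao~\cite{TX} pointed out that the argument misses solutions with more than $t$ vertices. Tian and Xiao gave a deterministic $O^*(6.855^t)$ algorithm based on representative sets, which is the closest work to ours. They also asked whether the randomized bound $O^*(4^t)$ can be improved.

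Nederlof's dynamic representative sets~\cite{Ned} enforce the distinctness of $k$ vertices deterministically in $O^*(2^{k+o(k)})$ time. The dynamic program of~\cite{TX} handles up to $2t$ vertices, so this tool alone brings its base down to $4$ and no further. The factor two in the exponent reflects a real feature of the problem: the only solution may consist of two cycles of length $t-1$.

KEP contains Directed $k$-Path (see~\cite{BBDS}): add one altruistic vertex with edges to all other vertices, and put $t=l_p=k$ and $l_c=0$. The best published bound for that problem is the randomized $O^*(2^k)$ of Williams~\cite{Wil}. Koana and Kumabe~\cite{KK} showed that time $O^*(2^{o(k)})$ is possible for it if and only if $\mathrm{FPT}=\mathrm{W}[1]$.

\subsection{Our Contribution and Method}

We give a \emph{deterministic $O^*((2+\eps)^t)$-time algorithm for KEP, for every fixed $\eps>0$} (Theorem~\ref{thm-main}). This improves the main theorem of~\cite{TX} and answers their question. More generally, we show that solutions larger than $t$ increase the base of the underlying distinctness test by an arbitrarily small amount (Theorem~\ref{thm-red}). The degree of the polynomial factor depends on $\eps$ and is very large, so these results are theoretical. When $l_c=o(t)$, a simple part of the algorithm already runs in $2^{t+o(t)}n^{O(1)}$ time with a fixed polynomial (Theorem~\ref{thm-short}).

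The difficult case is that a minimum solution has length between $(1+\eps)t$ and $2t$. It then consists of a few long cycles. We cut them into a constant number of \emph{cells} and record which cells are joined by short paths outside the solution. Suppose that a part of this cell graph with noticeably more than $t$ vertices were both expanding and dense. We show that it could then be almost covered by much shorter cycles, and some of those would form a smaller solution. It follows that, after a small deletion, the solution splits into three parts that can be found one after another. Each part is either small or sparse. A small part is found by Nederlof's algorithm. In a sparse part, disjointness can be certified by constraints that each involve few cells.

We solve the resulting bounded-degree constraint system, with $M$ variables and domain size $N$, in time $N^{o(M)}$. Savings of this kind belong to the line of work opened by the recent refutation of the Exponential Time Hypothesis~\cite{OAI}, and we claim no priority for this auxiliary result. We need a version for large domains, so Section~\ref{sec-csp} gives a full proof that assumes nothing from that work. It uses the interpolation idea behind the non-rigidity theorem of Alman and Williams~\cite{AW} and Barvinok's treatment of low-rank permanents~\cite{Bar}.

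Several other ingredients are borrowed. Splitting a solution into few pieces with lists of candidates appears in~\cite{KK}. Our covering argument uses fingerprints in the style of Kleitman and Winston~\cite{KW} and the depth-first search argument of Ben-Eliezer, Krivelevich and Sudakov~\cite{BKS}.

\section{Preliminaries}

Let $n=|V|$ and assume $1\le t\le n$. The notation $O^*$ hides polynomial factors, whose degree may depend on $\eps$. We ignore paths of length zero in packings. No cycle meets $B$. A \emph{solution} is a feasible packing of length at least $t$, and a \emph{minimum solution} is one of least length.

\paragraph{Rainbow Path.}
The input of \textsc{Rainbow Path} is an integer $k$ and an acyclic directed multigraph with a source, a sink, and labels on some arcs. The question is whether some source-sink path has exactly $k$ labeled arcs, all with different labels. Such a path can be found with polynomially many decision calls, by deleting arcs. The problem asks for a multilinear monomial of degree $k$ in the path polynomial, which has a monotone skew circuit. Nederlof's algorithm for such circuits therefore gives the following.

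\begin{lemma}[\cite{Ned}]\label{lem-ned}
\textsc{Rainbow Path} can be solved deterministically in time $2^{k+O(\sqrt{k}\log^2k)}$ times a polynomial in the input size.
\end{lemma}

We also use lopsided universal families and a standard rounding fact.

\begin{lemma}[\cite{FLPS}]\label{lem-sep}
Given $p$ and $q$, one can deterministically list, in time $\binom{p+q}{p}2^{o(p+q)}n^{O(1)}$, subsets of $V$ with the following property. For all disjoint $X,Y\subseteq V$ with $|X|=p$ and $|Y|=q$, some listed set contains $X$ and avoids $Y$.
\end{lemma}

\begin{lemma}\label{lem-round}
Suppose that some closed walks in $G$ have total length $\ell$ and together leave each vertex at most $h$ times. Then their edges contain a cycle packing of length at least $\ell/h$.
\end{lemma}

\begin{proof}
The walks form a multigraph in which each vertex has equal in-degree and out-degree. Add loops until all these degrees are $h$. By K\H{o}nig's edge coloring theorem, the edges split into $h$ permutations of $V$. One of them has at least $\ell/h$ edges that are not loops.
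\end{proof}

\section{A Faster Deterministic Algorithm}

This section proves our main result.

\begin{theorem}\label{thm-main}
For every fixed $\eps>0$, KEP can be solved deterministically in $(2+\eps)^t n^{O_\eps(1)}$ time.
\end{theorem}

It follows from Lemma~\ref{lem-ned} and the next reduction.

\begin{theorem}\label{thm-red}
Let $\beta\ge1$, and suppose that \textsc{Rainbow Path} has a deterministic $O^*(\beta^k)$-time algorithm. Then, for every fixed $\beta'>\beta$, KEP has a deterministic $O^*((\beta')^t)$-time algorithm. The degree of its polynomial factor depends on $\beta'$.
\end{theorem}

Throughout, $L$ denotes the length of a minimum solution. Section~\ref{sec-min} handles the cases where $L$ is close to $t$ or at least $2t$. For the remaining case, Sections~\ref{sec-dec} and~\ref{sec-tile} establish a decomposition, and Section~\ref{sec-fill} turns it into an algorithm.

\subsection{Minimum Solutions}\label{sec-min}

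\begin{lemma}\label{lem-shape}
If $L>t$, then every minimum solution consists of cycles, each longer than $L-t$. In particular $L<t+l_c$, and if $L\ge2t$ there is only one cycle.
\end{lemma}

\begin{proof}
Deleting the last edge of a path, or a cycle of length at most $L-t$, would leave a shorter solution. If $L\ge 2t$, every cycle is longer than $L/2$.
\end{proof}

The next lemma uses states like the semi-feasible packings of~\cite{TX}. Altruistic donors are taken in a fixed order, so they need no labels.

\begin{lemma}\label{lem-exact}
Finding a feasible packing of length exactly $k$ reduces in polynomial time to \textsc{Rainbow Path} with the same $k$.
\end{lemma}

\begin{proof}
Number the vertices of $B$. A node records the number $i\le k$ of recipients listed so far and the index of the last altruistic vertex used. If a path or cycle is under construction, the node also records its first vertex, its current vertex and its length. The source is the empty state. An arc does one of the following:
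\begin{itemize}
\item opens a path with an edge from an altruistic vertex of larger index;
\item opens a cycle at a vertex outside $B$;
\item extends the current path or cycle along an edge of $G$;
\item finishes the current path, or finishes the current cycle with an edge to its first vertex.
\end{itemize}
Opening is allowed only when nothing is under construction, and arcs violating $l_p$ or $l_c$ are omitted. Arcs of the first three kinds increase $i$ and are labeled by the new recipient. Nodes with $i=k$ and nothing under construction lead to the sink. This graph is acyclic and has polynomial size. Its source-sink paths with distinct labels describe exactly the feasible packings of length $k$.
\end{proof}

\begin{lemma}\label{lem-long}
There is a polynomial-time algorithm that finds a solution whenever $L\ge2t$.
\end{lemma}

\begin{proof}
Try every start vertex $v_0$, and begin with the trivial path at $v_0$. For $i=1,\dots,n-1$ and each vertex $v$, store one path of length $i$ ending at $v$ that extends a stored path of length $i-1$, if there is one. Report any stored path that closes to a cycle with length in $[t,l_c]$.

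Let $v_0$ lie on a minimum solution, which is a cycle of length $L\le l_c$. We show by induction that, for each $i<L$, some cycle of length $L$ begins with a stored path of length $i$. Suppose that $v_0v_1\cdots v_{L-1}v_0$ is such a cycle for $i-1$. Then some path $P$ of length $i$ ending at $v_i$ is stored. The closed walk formed by $P$ and $v_i\cdots v_{L-1}v_0$ has length $L$ and leaves each vertex at most twice. If it is not a cycle, it has fewer than $L$ vertices. Lemma~\ref{lem-round} then gives a cycle packing with length in $[L/2,L)$. As $2t\le L\le l_c$, this is a shorter solution, a contradiction.
\end{proof}

We may run Lemma~\ref{lem-long} and then apply Lemmas~\ref{lem-exact} and~\ref{lem-ned} for all $t\le k\le t+\min(l_c,t)$. By Lemma~\ref{lem-shape}, this proves the following.

\begin{theorem}\label{thm-short}
KEP can be solved deterministically in $2^{t+\min(l_c,t)+o(t)}n^{O(1)}$ time, where the degree of the polynomial is an absolute constant.
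\end{theorem}

\subsection{A Sparse Decomposition}\label{sec-dec}

Fix $\eps\in(0,1)$, and assume from now on that
\begin{equation}\label{eq-range}
(1+\eps)t<L<2t.
\end{equation}
By Lemma~\ref{lem-shape}, a minimum solution has fewer than $2/\eps$ cycles, each longer than $\eps t$. Hence $l_c>\eps t$.

We use three constants, chosen in this order: a sufficiently small $\delta\le\eps/100$, a sufficiently large $d$, and a sufficiently large $M$. Both $1/\delta$ and $M$ are powers of two. We may assume that $t$ is large in terms of these constants, since otherwise Theorem~\ref{thm-short} gives polynomial time.

Take a minimum solution, with vertex set $U$. Cut its cycles into $M$ vertex-disjoint paths, called \emph{cells}, each having between $(1-\delta)L/M$ and $(1+\delta)L/M$ vertices. To do so, share the $M$ cells among the cycles in proportion to their lengths, and cut each cycle as evenly as possible. Number the cells $1,\dots,M$ consecutively along the cycles, one cycle after another. Write $c^+$ and $c^-$ for the successor and predecessor of a cell $c$ on its cycle.

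Put $D=\lfloor\delta L/M^2\rfloor$. A \emph{link} is a path of length at most $D$ from one cell to a different cell, with no inner vertex in $U$.

\begin{lemma}\label{lem-dec}
For every minimum solution and every such division into cells, there are a set $Z\subseteq V\setminus U$ with $|Z|\le\delta L$ and a partition of the cells into possibly empty sets $Q_0,Q_1,Q_2,Q_3$ such that:
\begin{enumerate}
\item[(a)] $|Q_0|\le12\delta M$.
\item[(b)] If $1\le i<j$, then $G-Z$ has no link from a cell of $Q_i$ to a cell of $Q_j$.
\item[(c)] Each $Q_i$ with $i\ge1$ is \emph{small} or \emph{sparse}. Small means that its cells have at most $(1+\eps)t$ vertices in total. Sparse means that, in $G-Z$, each of its cells has links to at most $d$ and from at most $d$ cells of $Q_i$.
\end{enumerate}
\end{lemma}

Choose a maximal family of links with pairwise disjoint sets of inner vertices, containing at most one link for each ordered pair of cells. Let $Z$ be the set of their inner vertices, so that $|Z|\le M^2D\le\delta L$. By maximality, every pair joined by a link in $G-Z$ has a chosen link.

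The \emph{cell graph} $H$ has the cells as vertices. It has an edge $a\to c^+$ whenever $c=a$ or there is a chosen link from $a$ to $c$. This edge stands for a walk in $G$ from the first vertex of $a$ to the first vertex of $c^+$. If $c=a$, the walk follows the cycle. Otherwise it follows $a$, the chosen link, and then $c$. We say that the edge \emph{touches} the cells $a$ and $c$. In this way closed walks in $H$ give closed walks in $G$.

A set $Q$ of cells is an \emph{expander} if every $X\subseteq Q$ with $|X|\le|Q|/2$ has, in $H$, at least $\delta|X|$ out-neighbors and at least $\delta|X|$ in-neighbors in $Q\setminus X$. It is \emph{dense} if $H[Q]$ has a subgraph with at least $\delta dM$ edges whose in-degrees and out-degrees are all at most $d$. The next lemma is proved in Section~\ref{sec-tile}.

\begin{lemma}\label{lem-tile}
Let $d$ be large enough in terms of $\delta$, and $M$ large enough in terms of both. If $Q$ is a dense expander, then $G$ has a cycle packing of length at least $(|Q|/M-16\delta)L$ in which every cycle has length at most $4\delta L$.
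\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-dec}]
Put $\tau=t/L+16\delta>1/2$. There is no dense expander with at least $\tau M$ cells. Otherwise Lemma~\ref{lem-tile} would give cycles of total length at least $t$, each shorter than $\eps t<l_c$. Taking them one by one until the length reaches $t$ would give a solution shorter than $(1+\eps)t<L$.

Start with $Q_0=\emptyset$ and a sequence consisting of one part $Q$, the set of all cells. Repeat the following while $|Q|\ge\tau M$ and $Q$ is not an expander. Take a violating set $X$. If it has too few out-neighbors in $Q\setminus X$, move those to $Q_0$ and make $X$ a new part just before the rest of $Q$. Otherwise move its in-neighbors in $Q\setminus X$ to $Q_0$ and put $X$ just after the rest of $Q$. Continue with the rest of $Q$. No edge of $H$ goes from a part to a later part. The sets $X$ are disjoint and each has at most $M/2$ cells. In particular $|Q_0|\le\delta M$.

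If the process ends with $|Q|\ge\tau M$, then $Q$ is an expander and hence not dense. Take a maximal subgraph of $H[Q]$ with in-degrees and out-degrees at most $d$. It has fewer than $\delta dM$ edges, so at most $2\delta M$ cells have in-degree or out-degree $d$ in it. Move these to $Q_0$. By maximality, all remaining edges of $H[Q]$ belong to the subgraph, so $H[Q]$ now has degrees at most $d$.

Next, merge two consecutive parts whenever together they have at most $M/2$ cells. At most three parts remain; call them $Q_1,Q_2,Q_3$. Each has fewer than $\tau M$ cells or induces degrees at most $d$ in $H$. Also $|Q_0|\le3\delta M$.

Finally, move to $Q_0$, simultaneously, every cell $c$ whose successor is not in the same part. Since $c\to c^+$ is an edge of $H$, the part index never increases along a stretch of a cycle that avoids $Q_0$. A cycle avoiding $Q_0$ thus loses no cell. The other cycles have at most $3\delta M$ maximal such stretches, and each loses at most three cells. This proves (a).

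Suppose that $G-Z$ has a link from $a$ to $c$, both outside $Q_0$. Then $a\to c^+$ is an edge of $H$, and $c^+$ was in the part of $c$ before the last step. This proves (b) and transfers the degree bounds from $H$ to links. A part with fewer than $\tau M$ cells has at most $(1+\delta)(t+16\delta L)\le(1+\eps)t$ vertices, which completes (c).
\end{proof}

\subsection{Covering a Dense Expander by Short Cycles}\label{sec-tile}

Lemma~\ref{lem-round} gives no control over the lengths of individual cycles. We will apply it separately to many disjoint systems of closed walks, each of which uses few vertices.

\begin{proof}[Proof of Lemma~\ref{lem-tile}]
An \emph{interval} of size $p$, where $p$ is a power of two, means a set of cells $\{ip+1,\dots,(i+1)p\}$.

\paragraph{Step 1: Short paths.}
For each $\gamma>0$ there is an integer $\kappa(\gamma)$, depending only on $\gamma$ and $\delta$, with the following property. If $X,Y\subseteq Q$ have at least $\gamma M$ cells each, then $H[Q]$ has at least $M/\kappa(\gamma)$ disjoint paths from $X$ to $Y$, each with at most $\kappa(\gamma)$ cells.

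To see this, delete any set of at most $\delta\gamma M/4$ cells. In what remains, the ball around $X$ grows by a factor of at least $1+\delta/2$ per step until it has more than $|Q|/2$ cells. The same holds for the backward ball around $Y$. The two balls meet, so a path with $O(\delta^{-1}\log(2/\gamma))$ cells remains. Now choose paths greedily.

The constants of the proof are as follows. Let $h=1/\delta$ and $k=2\kappa(\delta/2)$. Let $w\ge k/\delta$ be a power of two, and put
\[
q=2^w,\qquad \eta=\frac{\delta}{q},\qquad z=\frac{q}{\delta^2},\qquad \theta=\frac{\delta}{q(z+1)},
\]
\[
\gamma=\frac{\theta\delta\eta}{4k^2},\qquad k'=\kappa(\delta\gamma/4),\qquad \gamma'=\frac{\delta^{k'}}{2k'}.
\]
Choose powers of two $\sigma$ and $\Lambda$ with
\[
\eta\sigma\ge2+3h(2k+k'),\qquad \Lambda\ge\sigma^q/\delta,\qquad \sigma/\Lambda<\min(\gamma,\gamma').
\]
All of these depend only on $\delta$.

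\paragraph{Step 2: Ears.}
Let $H_0$ be the subgraph witnessing that $Q$ is dense. A \emph{sender} is a cell of out-degree at least $\delta d/2$ in $H_0$, and a \emph{receiver} is a cell of in-degree at least $\delta d/2$. Counting edges shows that there are at least $\delta M/2$ of each.

While at least $\delta M/2$ cells of $Q$ have not been given a path to a sender, apply Step~1 to these cells and the senders. This takes at most $k/2$ rounds. Do the same for paths from receivers, and concatenate. All but at most $\delta M$ cells of $Q$ obtain their own \emph{ear}, which is a walk from a receiver through that cell to a sender. Each ear has at most $k$ cells, and each cell lies on at most $k$ ears.

Divide the cells into $w$ equal intervals, called zones. The \emph{type} of an ear is the set of zones it meets. Number the possible types $1,\dots,q$. The zones met by the ears of one type contain at most $kM/w\le\delta M$ cells.

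\paragraph{Step 3: Choosing a scale.}
We discard ears in stages $i=0,\dots,z$. Stage $i$ uses the intervals of size $\Lambda^{z+1-i}$. As long as such an interval $I$ is met by at least one but fewer than $\theta|I|$ remaining ears of some type, discard those ears. Each pair of an interval and a type is used at most once. Hence at most $(z+1)q\theta M=\delta M$ ears are discarded overall.

After stage $i$, count for each type the cells in those intervals of this stage that its ears meet. Let $\Phi_i$ be the sum of these counts. Since $qM\ge\Phi_0\ge\dots\ge\Phi_z\ge0$, some $i\ge1$ has $\Phi_{i-1}-\Phi_i\le\delta^2M$. Keep the ears that remain after this stage $i$. Call the intervals of stage $i-1$ \emph{windows} and those of stage $i$ \emph{blocks}. The window size $\lambda$ satisfies $\Lambda^2\le\lambda\le\Lambda^{z+1}$. As $M$ is large, every window lies in one zone.

Give each window that meets an ear a \emph{level}, namely the least type of an ear that meets it. A block in a window of level $j$ is \emph{bad} if it meets no ear of type $j$, and \emph{good} otherwise. We have the following facts.
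\begin{itemize}
\item The windows with a level contain at least $|Q|-2\delta M$ cells. Those of any one level contain at most $\delta M$ cells.
\item An ear of type $j$ lies in windows of level at most $j$.
\item The bad blocks contain at most $\Phi_{i-1}-\Phi_i\le\delta^2M$ cells in total.
\item A good block $I$ of level $j$ meets at least $\theta|I|$ ears of type $j$.
\end{itemize}

\paragraph{Step 4: A reservoir.}
Let $N^+$ and $N^-$ denote neighborhoods in $H_0$. We claim that some union $R$ of windows has $|R|\le2\delta M$ and the following property.
\begin{quote}
$(*)$ For every set $X$ of at least $\gamma M$ senders and every set $Y$ of at least $\gamma M$ receivers, $H[R]$ has at least $\gamma'M$ disjoint paths from $N^+(X)$ to $N^-(Y)$, each with at most $k'$ cells.
\end{quote}
Given $X$, build $X'\subseteq X$ by repeatedly adding a cell with at least $\delta d/4$ out-neighbors outside $N^+(X')$. Then $|X'|\le4M/(\delta d)$. At the end, every cell of $X$ has at least $\delta d/4$ out-neighbors in $N^+(X')$. In-degrees are at most $d$, so $|N^+(X')|\ge\delta\gamma M/4$. Construct $Y'\subseteq Y$ symmetrically. For each pair $(X',Y')$ with these size bounds, fix at least $M/k'$ disjoint paths from $N^+(X')$ to $N^-(Y')$ as in Step~1.

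Put each window into $R$ independently with probability $\delta$. For a fixed pair, the expected number of its paths inside $R$ is at least $2\gamma'M$. Each of the $M/\lambda$ choices changes this number by at most $\lambda$. By the bounded differences inequality~\cite{McD}, it is below $\gamma'M$ with probability at most $\exp(-2\gamma'^2M/\lambda)$. There are $\exp(O(M\log(\delta d)/(\delta d)))$ pairs, and $\lambda\le\Lambda^{z+1}$. Thus, for $d$ large in terms of $\delta$ and for large $M$, property $(*)$ fails with probability less than $1/2$. By Markov's inequality, $|R|>2\delta M$ with probability at most $1/2$. The claim follows.

\paragraph{Step 5: Closed walks.}
We process the levels in the order $j=q,\dots,1$ and maintain a growing set $W$ of forbidden cells. Initially $W$ consists of the first cell of each window and the first cell of each cycle, so $|W|\le2M/\lambda$. Put $p_j=\lambda\sigma^{j-q-1}$. We will maintain that
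\begin{equation}\label{eq-W}
|W|\le\eta M/p_j\ \text{ when level $j$ starts},\qquad |W|\le\eta\sigma M/p_j\ \text{ during level $j$}.
\end{equation}
The first bound holds for $j=q$, and the second bound for $j$ implies the first for $j-1$. Since $p_j\ge\Lambda$, these bounds give $|W|<\min(\gamma,\gamma')M$ throughout.

The \emph{head} and the \emph{tail} of an interval of size $p_j$ are its first and its last $\delta p_j$ cells. Both are unions of blocks. When level $j$ starts, define its \emph{pieces} to be the intervals of size $p_j$ that
\begin{itemize}
\item lie in a window of level $j$,
\item avoid $R$ and $W$, and
\item have at least half of the head and at least half of the tail in good blocks.
\end{itemize}
Each piece runs along a single cycle. Let $n_j$ be the number of pieces. Over all levels, at most $2\delta M$ cells are excluded because of $R$, at most $q\eta M=\delta M$ because of $W$, and at most $(2/\delta)\delta^2M$ because of bad blocks. Therefore
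\begin{equation}\label{eq-pieces}
\sum_j n_jp_j\ge|Q|-7\delta M.
\end{equation}

A \emph{route} is a path in $H$ from the tail of a piece to the head of another piece that has at most $2k+k'$ cells, avoids the current $W$, and uses only $R$ and windows of level at most $j$. Whenever we \emph{take} a route, we add $c^-$, $c$ and $c^+$ to $W$ for each of its cells $c$.

Put $g=\eta M/p_j$. We claim that there is a route from any set of $g$ pieces to any disjoint set of $g$ pieces. The good blocks in the tails of the first set contain at least $\delta\eta M/2$ cells. An ear meets at most $k$ blocks, so these tails meet at least $\theta\delta\eta M/(2k)=2k\gamma M$ ears of type $j$. At most $k\gamma M$ of them meet $W$, and the others end in at least $\gamma M$ distinct senders. In the same way, at least $\gamma M$ receivers reach heads of the second set along ears of type $j$ that avoid $W$. By $(*)$ and $|W|<\gamma'M$, one of these senders reaches one of these receivers through at most $k'$ cells of $R\setminus W$. The resulting walk contains a route.

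If $n_j\le4g$, we skip level $j$. Otherwise we run a depth-first search on the pieces, which are unvisited, on a stack, or finished. If the stack is empty, push an unvisited piece. If the top piece has a route to an unvisited piece, take that route and push that piece. Otherwise pop the top piece and call it finished.

Because $W$ only grows, there is never a route from a finished piece to an unvisited one. Each step increases the number of finished pieces minus the number of unvisited pieces by one. Stop when these numbers are equal. By the claim, both are less than $g$, so the stack holds more than $n_j-2g$ pieces. Take one more route, from its last $g$ pieces to its first $g$ pieces. Inside each piece, go from head to tail along edges $c\to c^+$. This gives a closed walk that traverses at least $n_j-4g$ pieces, each once.

Run this search $h$ times, each time on all $n_j$ pieces, to get $h$ closed walks. Each run takes at most $n_j\le M/p_j$ routes. Thus $W$ grows by at most $3h(2k+k')M/p_j$, and (\ref{eq-W}) follows from the choice of $\sigma$.

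\paragraph{Step 6: Rounding.}
Consider the corresponding closed walks in $G$. Different routes touch disjoint sets of cells, and no link is used twice. If $c$ lies on a route, then $c^-$ lies in the same window, by the initial choice of $W$. So a route of level $j$ touches no piece of a higher level. The cells it touches enter $W$, so it touches no piece of a lower level either. Hence walks of different levels are vertex-disjoint.

Fix a level $j$ that was not skipped. Its walks leave any vertex at most $h$ times while traversing pieces, and at most twice along routes. Each of the $h$ walks fully traverses at least $(1-2\delta)(n_jp_j-4\eta M)$ cells. Lemma~\ref{lem-round} gives a cycle packing of length at least
\[
\frac{h}{h+2}(1-2\delta)(n_jp_j-4\eta M)(1-\delta)\frac{L}{M}\ \ge\ \bigl((1-5\delta)n_jp_j-4\eta M\bigr)\frac{L}{M}.
\]
For a skipped level the right side is at most zero. By (\ref{eq-pieces}), the union of the packings has length at least $(|Q|/M-16\delta)L$.

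The packing of level $j$ uses only windows of level $j$, cells of $W$, and vertices of $Z$. These contain at most $2\delta(1+\delta)L+\delta L\le4\delta L$ vertices, which bounds the length of each cycle.
\end{proof}

\subsection{Finding the Parts}\label{sec-fill}

We continue to assume (\ref{eq-range}). A \emph{plan} specifies cycle lengths in $[2,l_c]$ with sum $L$, and a division of the $L$ positions on these cycles into $M$ cells of the sizes required above. It also assigns a vertex of $G$, called a \emph{marker}, to the first, the last and every $D$-th position of each cell. We require an edge from the last marker of each cell $c$ to the first marker of $c^+$. There are $O(M^2/\delta)$ markers, so the number of plans is polynomial in $n$.

A \emph{filling} of a set $I$ of cells consists of pairwise disjoint paths $P_c$ for $c\in I$, where $P_c$ has one vertex for each position of $c$ and agrees with the markers. A filling of all cells gives a solution. Finding a filling of $I$ is an instance of \textsc{Rainbow Path} with one layer for each position of $I$. This remains true if some pairs of a position and a vertex are forbidden.

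Consider a plan that comes from a minimum solution. Give the position-vertex pairs distinct powers of two as weights, and let $\Sigma$ be the unique lightest filling of all cells. It is itself a minimum solution. Write $U$ for its vertex set and $\Sigma_I$ for its restriction to $I$. The algorithm does not know $\Sigma$, but it can list candidates for small portions of it.

\begin{lemma}\label{lem-list}
For sufficiently small $\delta$, one can compute in $O^*(2^{\eps t})$ time, for every set $I$ of at most $12\delta M$ cells, a list $\mathcal L_I$ of fillings of $I$ that contains $\Sigma_I$.
\end{lemma}

\begin{proof}
The set $I$ has $p\le25\delta t$ positions. Apply Lemma~\ref{lem-sep} with $p$ and $L-p$. For each listed set, compute the lightest filling of $I$ inside it, if there is one. To do this, go through the position-vertex pairs from heaviest to lightest, and forbid a pair whenever Lemma~\ref{lem-ned} shows that a filling remains. The total time is $O^*(\binom{L}{p}3^p2^{o(t)})$, which is $O^*(2^{\eps t})$ for small $\delta$.

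Some listed set meets $U$ in exactly $V(\Sigma_I)$. Its lightest filling is $\Sigma_I$, since a lighter one could be substituted into $\Sigma$.
\end{proof}

Let $\Gamma\ge2$ bound the sizes of these lists, with $\Gamma=O^*(2^{\eps t})$, and put $N=\Gamma^{1/(\delta M)}$. A conditioning argument now shortens the lists for single cells.

\begin{lemma}\label{lem-dom}
In $O^*(\Gamma^2)$ time one can compute $O(\Gamma)$ systems of domains, each giving every cell at most $2^MN$ candidate fillings. In one of these systems, the domain of every cell $c$ contains $\Sigma_c$.
\end{lemma}

\begin{proof}
For a filling $\pi$ of at most $\delta M+1$ cells, let $\phi(\pi)$ be the largest number of extensions of $\pi$ in a single list $\mathcal L_J$ with $|J|=\delta M+1$. We build one system for each filling $\pi$ of at most $\delta M$ cells with $\phi(\pi)\ge1$. There are $O(\Gamma)$ such fillings, as $M$ is constant. A cell filled by $\pi$ gets its path in $\pi$ as its only candidate. Any other cell gets all paths $P$ with $\phi(\pi\cup P)>\phi(\pi)/N$. Each of the at most $2^M$ lists accounts for at most $N$ such paths.

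Let $I$ be a largest set of at most $\delta M+1$ cells with $\phi(\Sigma_I)\le\Gamma N^{-|I|}$. The empty set qualifies. Since $\phi(\Sigma_I)\ge1$, we have $|I|\le\delta M$. For every $c\notin I$, the choice of $I$ gives
\[
\phi(\Sigma_{I\cup\{c\}})>\Gamma N^{-|I|-1}\ge\phi(\Sigma_I)/N.
\]
So the system built for $\Sigma_I$ has the required property.
\end{proof}

The following lemma is proved in Section~\ref{sec-csp}.

\begin{lemma}\label{lem-csp}
Fix $\Delta\ge1$ and $\delta>0$, and let $M$ be a sufficiently large constant. Consider a constraint system with at most $M$ variables, each with at most $N$ values, and at most $M$ constraints given by tables. Suppose that each constraint involves at most $\Delta$ variables and each variable occurs in at most $\Delta$ constraints. Then one can deterministically find a satisfying assignment, or report that there is none, in $O(N^{\delta M})$ time.
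\end{lemma}

Apply Lemma~\ref{lem-dec} to $\Sigma$. Let $F$ be any vertex set that contains $Z$ and avoids $U$, and put
\[
G'=G-F-V(\Sigma_{Q_0}).
\]
On a path of length at most $D$ in $G'$, successive vertices of $U$ lie in the same cell or are joined by a link. Thus Lemma~\ref{lem-dec}(b) implies:
\begin{quote}
$(**)$ Along a path of length at most $D$ in $G'$, the indices of the parts $Q_i$ containing its vertices in $U$ never increase.
\end{quote}

\begin{lemma}\label{lem-sparse}
Suppose that $Q_i$ is sparse. We are given $G'$, $Q_i$, a vertex set $X$ disjoint from $V(\Sigma_{Q_i})$, and, for each $c\in Q_i$, the set $\mathrm{out}(c)$ of cells of $Q_i$ to which $c$ has a link in $G-Z$. Then a filling of $Q_i$ in $G'-X$ can be found in $O^*(4^{\eps t})$ time.
\end{lemma}

\begin{proof}
Try each system from Lemma~\ref{lem-dom}, keeping only the candidates that lie in $G'-X$. Use one variable $P_c$ for each $c\in Q_i$. For each $c$, impose one constraint, which requires both of the following.
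\begin{enumerate}
\item[(i)] $P_c$ is disjoint from $P_a$ for every $a\in\mathrm{out}(c)$.
\item[(ii)] The graph $G'-\bigcup_{a\in\mathrm{out}(c)}V(P_a)$ has no path of length at most $D$ from $P_c$ to a marker of another cell of $Q_i$.
\end{enumerate}

The filling $\Sigma_{Q_i}$ clearly satisfies (i). Suppose that some path violates (ii) for it. By $(**)$, all vertices of $U$ on this path belong to cells of $Q_i$. Its last vertex in $\Sigma_c$ and its next vertex in $U$ are joined by a link. The latter vertex therefore lies in a cell of $\mathrm{out}(c)$ and was deleted, a contradiction. Hence one of the systems is satisfiable.

Conversely, take a satisfying assignment, and suppose that some $P_b$ meets another of its paths. Let $v$ be the last vertex of $P_b$ that lies on another path, say $P_c$. By (i), we have $b\notin\mathrm{out}(c)$, and $v$ lies on no $P_a$ with $a\in\mathrm{out}(c)$. The later vertices of $P_b$ lie on no other path. So the portion of $P_b$ from $v$ to the first marker at or after $v$ violates (ii) for $c$. Hence every satisfying assignment is a filling.

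Apply Lemma~\ref{lem-csp} with $\Delta=d+1$ and domain size $2^MN$. For $M\ge(d+1)/\delta$, building the tables and solving one system take $O^*(N^{\delta M})=O^*(\Gamma)$ time. The total is $O^*(\Gamma^2)$.
\end{proof}

We can now assemble the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm-red}]
The algorithm has three parts. It checks each packing before returning it, and answers \textsc{No} if no part finds a solution.

\medskip\noindent\textbf{Part 1: Solutions close to the target.}
Apply Lemma~\ref{lem-exact} for all $t\le k\le(1+\eps)t$. This takes $O^*(\beta^{(1+\eps)t})$ time and succeeds if $L\le(1+\eps)t$.

\medskip\noindent\textbf{Part 2: One very long cycle.}
Apply Lemma~\ref{lem-long}. This succeeds if $L\ge2t$.

\medskip\noindent\textbf{Part 3: A few long cycles.}
Try every $L$ satisfying (\ref{eq-range}) and every plan. For each, try all combinations of the following.
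\begin{itemize}
\item The partition $Q_0,\dots,Q_3$, which parts are sparse, and the sets $\mathrm{out}(c)$, subject to the bounds in Lemma~\ref{lem-dec}. There are constantly many choices.
\item The filling $\Sigma_{Q_0}$, taken from $\mathcal L_{Q_0}$. There are $O^*(2^{\eps t})$ choices.
\item The set $F$, taken from Lemma~\ref{lem-sep} with $p\le\delta L$ and $q=L$. For small $\delta$ there are $O^*(2^{\eps t})$ choices.
\end{itemize}
For $i=1,2,3$ in turn, find a filling of $Q_i$ in $G'$ that avoids the fillings already found. Use the \textsc{Rainbow Path} algorithm if $Q_i$ is small, and Lemma~\ref{lem-sparse} if it is sparse.

Suppose that all choices are right. Every vertex of a filling of $Q_i$ is reached in $G'$, within $D$ steps, from a marker of $Q_i$. By $(**)$, the filling avoids $\Sigma_{Q_j}$ for all $j>i$. So $\Sigma_{Q_j}$ is still available when $Q_j$ is processed, and all three searches succeed. Together with $\Sigma_{Q_0}$, their results fill all cells and give a solution.

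\medskip
The total time is $O^*\bigl(4^{\eps t}(\beta^{(1+\eps)t}+4^{\eps t})\bigr)$. For small enough $\eps$, this is $O^*((\beta')^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemma~\ref{lem-ned}, Theorem~\ref{thm-red} applies with $\beta=2+\eps/2$ and $\beta'=2+\eps$.
\end{proof}

\section{Sparse Constraint Systems via Low-Rank Corrections}\label{sec-csp}

This section proves Lemma~\ref{lem-csp}, and its notation is independent of Section~3. We place the system on a Boolean cube. At the cost of a low-rank correction, all its connections can be made short, and then a few coordinates cut few of them.

\begin{lemma}\label{lem-cube}
Let $0<\zeta<1$, $K\ge\zeta^{-3}$ and $g\in\{0,1\}^K$. Let $T_g$ be the permutation matrix of the map $p\mapsto p\oplus g$ on $\{0,1\}^K$. There are rational matrices with $T_g=S_g+R_g$ such that $R_g$ has rank at most $\zeta2^K$, and $S_g(p,p')=0$ whenever $p$ and $p'$ have Hamming distance more than $\zeta K$.
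\end{lemma}

\begin{proof}
Identify vectors with subsets of the coordinates, and let $E=\sum_{j\in g}T_{\{j\}}$. The characters $p\mapsto(-1)^{|p\cap u|}$ form a common eigenbasis of $E$ and $T_g$. The respective eigenvalues are $\nu=|g|-2|g\cap u|$ and $(-1)^{(|g|-\nu)/2}$.

At most $\zeta K+1$ possible values of $\nu$ satisfy $|\nu|\le\zeta K$. Let $\psi$ be a rational polynomial of degree at most $\zeta K$ that equals $(-1)^{(|g|-\nu)/2}$ at these values, and put $S_g=\psi(E)$. The degree bound gives the required zero entries. The matrix $R_g=T_g-S_g$ kills every character with $|\nu|\le\zeta K$. For uniform $u$, the value $\nu$ has mean zero and variance at most $K$. By Chebyshev's inequality, the other characters form a fraction of at most $1/(\zeta^2K)\le\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-csp}]
We count the satisfying assignments. We use a large integer $s$, a small $\zeta>0$, and an integer $K\ge\max(s,\zeta^{-3})$. They are chosen in this order and depend only on $\Delta$ and $\delta$. We may assume that $N\ge2$ and that every variable occurs in a constraint. Encode values by $b=\lceil\log_2N\rceil$ bits.

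\paragraph{Wires.}
Place the variables and constraints at independent uniform points of $\{0,1\}^K$. For points $p$ and $p'$, consider the number of occurrences of a variable at $p$ in a constraint at $p'$. It has mean at most $\Delta M/4^K$ and variance $O(\Delta^2M)$. So, for large $M$, some placement has at most $a=\lfloor2\Delta M/4^K\rfloor$ occurrences for every pair $(p,p')$. We find one by exhaustive search in constant time.

Run $ab$ one-bit \emph{wires} from each point $p$ to each point $p'$, including $p'=p$. Assign $b$ of them to each occurrence. The number of wires is $m=4^Kab\le2\Delta Mb$. A point \emph{accepts} a setting of the bits at its wire ends if
\begin{itemize}
\item the unassigned ends carry zero,
\item the outgoing copies of each of its variables encode one common legal value, and
\item the incoming values satisfy each of its constraints.
\end{itemize}
Satisfying assignments correspond bijectively to settings that all points accept and in which the two ends of every wire agree.

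For a wire $e$ from $p$ to $p'$, put an indeterminate $x_e$ at $p$ and an indeterminate $y_e$ at $p'$. Each point holds $2m/2^K$ indeterminates. Let $f_p$ be the sum, over the settings accepted by $p$, of the product of the indeterminates whose bit is one. Then $f=\prod_pf_p$ is multilinear. For an $m\times m$ matrix $C$, define
\[
\partial_C=\sum_{e,e'}C_{ee'}\frac{\partial}{\partial x_e}\frac{\partial}{\partial y_{e'}}.
\]
These operators commute, and $\exp(\partial_C)$ acts on a polynomial as a finite sum. A \emph{matching} $\mu$ is a set of disjoint pairs $(x_e,y_{e'})$. Let $C(\mu)$ be the product of the corresponding entries $C_{ee'}$. Let $[\mu]f$ be the coefficient in $f$ of the product of all indeterminates in $\mu$. For every multilinear $f$, expanding the exponential gives
\begin{equation}\label{eq-match}
\exp(\partial_C)f\,\big|_{x=y=0}=\sum_\mu C(\mu)\,[\mu]f.
\end{equation}
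The number of satisfying assignments is the value of (\ref{eq-match}) when $C$ is the identity matrix.

\paragraph{The low-rank part.}
Split the wires into bundles, each consisting of one wire from every $p$ to $p\oplus g$ for some fixed $g$. Within a bundle, index rows by the location of $x_e$ and columns by the location of $y_e$. The corresponding block of the identity matrix is then $T_g$. By Lemma~\ref{lem-cube}, the identity matrix equals $S+R$, where
\[
R=\sum_{i=1}^{r}u_iv_i^{\mathsf T},\qquad r\le\zeta m,
\]
and $S_{ee'}\ne0$ only if $x_e$ and $y_{e'}$ are at distance at most $\zeta K$.

Introduce new indeterminates $\xi_i$ and $\omega_i$ for $1\le i\le r$. Obtain $\tilde f_p$ from $f_p$ by substituting $x+\sum_i\xi_iu_i$ for $x$ and $y+\sum_i\omega_iv_i$ for $y$. Over the coefficient ring $\mathbb Q[\xi,\omega]$, the polynomial $\tilde f_p$ is still multilinear and involves only the indeterminates located at $p$. Put
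\[
\tilde f=\prod_p\tilde f_p,\qquad Y=\sum_\mu S(\mu)\,[\mu]\tilde f\ \in\mathbb Q[\xi,\omega].
\]
We have $\exp(\partial_{S+R})=\exp(\partial_R)\exp(\partial_S)$. By the chain rule and (\ref{eq-match}), the desired count is
\[
\exp\Bigl(\sum_{i=1}^r\frac{\partial}{\partial\xi_i}\frac{\partial}{\partial\omega_i}\Bigr)Y\,\Big|_{\xi=\omega=0}.
\]
It can be read off from the coefficients of $Y$, so it remains to compute $Y$.

\paragraph{The short-range part.}
Let $c_j(\mu)$ be the number of pairs of $\mu$ whose two locations differ in coordinate $j$. Call $c(\mu)=(c_1(\mu),\dots,c_K(\mu))$ the \emph{profile} of $\mu$. If $S(\mu)\ne0$, then $\sum_jc_j(\mu)\le\zeta Km$. We compute the contribution to $Y$ separately for each of the at most $(m+1)^K$ profiles $c$ satisfying this inequality.

Fix $c$, and choose the $s$ coordinates with the smallest $c_j$. These values sum to at most $s\zeta m$. Fixing the chosen coordinates divides the cube into $2^s$ subcubes, each holding $2m/2^s$ indeterminates. Call a pair \emph{crossing} if its ends lie in different subcubes. A matching with profile $c$ has at most $s\zeta m$ crossing pairs.

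Give a pair $(x_e,y_{e'})$ the weight $S_{ee'}\prod_jz_j$, where $z_1,\dots,z_K$ are formal variables and $j$ runs over the coordinates in which the two locations differ. For a set $T$ of indeterminates, let $\mathrm{all}(T)$ be the sum, over the perfect matchings of $T$, of the product of the weights. Define $\mathrm{cross}(T)$ in the same way, allowing only crossing pairs. Dynamic programming over subsets computes both in $2^{|T|}m^{O(K)}$ time.

For a subcube $J$, let $X_J$ be its set of indeterminates and let $\tilde f_J=\prod_{p\in J}\tilde f_p$. Group the matchings by the set $T$ of ends of their crossing pairs. Once $T$ is fixed, the crossing pairs and the pairs inside each subcube are chosen independently. The contribution of the profile $c$ is therefore the coefficient of $z_1^{c_1}\cdots z_K^{c_K}$ in
\begin{equation}\label{eq-cut}
\sum_{|T|\le2s\zeta m}\mathrm{cross}(T)\ \prod_J\ \sum_{T'\subseteq X_J\setminus T}\mathrm{all}(T')\cdot\bigl[T'\cup(T\cap X_J)\bigr]\tilde f_J .
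\end{equation}
Here the brackets again extract the coefficient of the product of the listed indeterminates.

\paragraph{Running time.}
There are $2^{O(s\zeta\log(1/\zeta))m}$ sets $T$ in (\ref{eq-cut}). For each, expanding the polynomials $\tilde f_J$ and evaluating the summand take $2^{O(2^{-s}+s\zeta)m}m^{O(K)}$ operations in $\mathbb Q[\xi,\omega]$. All elements of this ring that occur have degree at most $2m$, and so have at most
\[
\binom{2m+2r}{2r}\le2^{O(\zeta\log(1/\zeta))m}
\]
terms. The entries of $S$, $u_i$ and $v_i$ come from a fixed finite set of rationals, so all numbers have polynomially many bits. The total time is
\[
2^{O(2^{-s}+s\zeta\log(1/\zeta))m}\,m^{O(K)},
\]
with an absolute constant in the first exponent. Choose $s$ and then $\zeta$ to make this $O(2^{\delta m/(4\Delta)})$, which is $O(N^{\delta M/2})$.

Finally, fixing the variables one at a time finds a satisfying assignment with at most $MN$ such counts. For $M\ge2/\delta$, this takes $O(N^{\delta M})$ time.
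\end{proof}

\section{Conclusion and Discussion}

We have shown that KEP with arbitrary length limits can be solved deterministically in $O^*((2+\eps)^t)$ time for every fixed $\eps>0$. A base below $2$ would also improve the best published bound for Directed $k$-Path. By Theorem~\ref{thm-red}, any smaller deterministic base for \textsc{Rainbow Path} carries over to KEP with an arbitrarily small loss.

The main weakness of the algorithm is its polynomial factor, which comes from trying all markers. Theorem~\ref{thm-short} avoids this when $l_c=o(t)$, with chains of any length. We do not know whether $2^{t+o(t)}n^{O(1)}$ time with a fixed polynomial is possible for all $l_c$.

\end{document}
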